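# Lower Bounds for the Last Iterate of the Projected Extragradient Method with Inexact Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case residual of the $N$-th iterate of Sun's projected extragradient method is studied for solvable monotone problems of unrestricted finite dimension whose operator has Hölder exponent $\nu\in(0,1]$ and constant $L$. Let $s$ be the first trial step and $\eta$ the tolerance of the line search. It is proved that, if $sL>1$ and $N$ is large, this residual lies between constant multiples of $N^{-\nu^2(1-c\eta)/2}$ and $N^{-\nu^2(1-\eta)/2}$, where $c>0$ depends only on $sL$. For Lipschitz operators, the uniform rate $N^{-1/2}$ of the fixed-step method survives the line search if and only if $sL\le1$. Moreover, the exponent is $O(\sqrt{1-\eta})$ when $\eta$ is near $1$ and $sL(1-\eta)$ is large enough. The examples are linearly constrained convex programs that depend on $N$.

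**Keywords:** convex programming; saddle points; extragradient; inexact searches; last iterate; lower bounds.

## 1 Introduction

We consider the convex program

$$\min\{f(x)\mid x\in X,\ G(x)\le0\},\tag{CP}$$

where $X\subset\mathbb R^d$ is closed and convex, and $f$ and the components of $G:\mathbb R^d\to\mathbb R^{d'}$ are convex and continuously differentiable. Put

$$D=X\times\mathbb R^{d'}_+,\qquad T(x,y)=\big(\nabla f(x)+G'(x)^Ty,\,-G(x)\big).$$

The operator $T$ is monotone, and the saddle points of the Lagrangian form the set

$$D^*=\{u^*\in D\mid\langle T(u^*),u-u^*\rangle\ge0\ \ \forall u\in D\}.$$

Fix $s>0$ and $\beta,\eta\in(0,1)$, and write $u(\alpha)=P_D(u-\alpha T(u))$. The projected extragradient method (PEGM) of Sun [12] takes as $\alpha_k$ the first number $\alpha$ among $s,\beta s,\beta^2s,\dots$ for which

$$\alpha^2\|T(u^k(\alpha))-T(u^k)\|^2\le\eta\|u^k(\alpha)-u^k\|^2.\tag{1.1}$$

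It then makes Korpelevich's extragradient step [9]:

$$\bar u^k=u^k(\alpha_k),\qquad u^{k+1}=P_D(u^k-\alpha_kT(\bar u^k)).\tag{1.2}$$

A test of the form (1.1) was used earlier by Khobotov [8]. Sun proved that $u^k$ converges to a solution whenever one exists, for every continuous monotone $T$ on a closed convex set $D$. He measured accuracy by the residual $r(u)=\|u(s)-u\|/s$. We ask what rate can be added to this theorem.

**Definition 1.1.** *Let $\nu\in(0,1]$ and $L>0$. Denote by $E_N$ the supremum of $r(u^N)$ over all closed convex sets $D$ of any finite dimension, all monotone $T$ with $D^*\ne\emptyset$ and*

$$\|T(u)-T(v)\|\le L\max\{\|u-v\|^\nu,\|u-v\|\},\qquad\forall u,v\in D,\tag{1.3}$$

*and all $u^0\in D$ with $\operatorname{dist}(u^0,D^*)\le1$. A sequence that reaches $D^*$ is continued as a constant.*

For $\nu=1$ and a sufficiently small fixed step, the last-iterate residual has worst-case order $N^{-1/2}$. The lower bound is due to Golowich et al. [5]. The upper bound is due to Gorbunov, Loizou and Gidel [6] and, with constraints, to Cai, Oikonomou and Zheng [2]. For Hölder operators, Dang and Lan [3] obtained the rate $N^{-\nu/2}$ for the *best* iterate; see also [15] for a variant with line search.

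Recently, Shen and Kılınç-Karzan [11] obtained an $o(N^{-1/2})$ last-iterate rate for locally Lipschitz operators without knowing the Lipschitz constant. They use a second local Lipschitz estimate, between $\bar u^k$ and $u^{k+1}$, which (1.1) lacks. Sun, Zhang and Zhao [13] obtained a faster Lipschitz rate by adding an anchor to the iteration. To our knowledge, no lower bound has been given that separates the last iterate of PEGM itself from these best-iterate rates.

The purpose of this paper is to prove such a separation. If $sL>1$, then for large $N$

$$C^{-1}N^{-\nu^2(1-c\eta)/2}\le E_N\le CN^{-\nu^2(1-\eta)/2},\qquad c=c(sL)>0$$

(Theorems 4.1 and 4.2). Thus the last iterate suffers two losses: $\nu$ is replaced by $\nu^2$, and the exponent drops by a further fraction of exact order $\eta$. For $\nu=1$, the bound $E_N=O(N^{-1/2})$ holds exactly when $s\le1/L$, which is the kind of knowledge the line search was meant to dispense with (Corollary 4.1). Finally, no positive exponent is valid for all parameters, even when $\nu=1$ (Theorem 4.3).

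## 2 Preliminaries and Several Lemmas

Replacing $T$ by $sT$ and $L$ by $sL$ preserves the iterates and multiplies $r$ by $s$. We therefore take $s=1$ in all proofs.

Let $T$ be continuous and monotone on $D$, and let $A=T+\mathcal N_D$, where $\mathcal N_D$ is the normal cone. Then $A$ is maximal monotone [10], so $I+\alpha A$ is onto for each $\alpha>0$. Put $r_A(u)=\min\{\|a\|\mid a\in A(u)\}$. Since $P_D$ is nonexpansive, $r\le r_A$.

**Lemma 2.1** (cf. [4])**.** *If $u\in D$ and $0<\alpha<\alpha'$, then*

$$\|u(\alpha)-u\|\le\|u(\alpha')-u\|\le(\alpha'/\alpha)\|u(\alpha)-u\|.$$

*Proof.* Let $g=u-u(\alpha)$ and $g'=u-u(\alpha')$. Monotonicity of $\mathcal N_D$ gives $\langle g/\alpha-g'/\alpha',g'-g\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|g\|/\alpha-\|g'\|/\alpha')(\|g'\|-\|g\|)\ge0$. □

**Lemma 2.2** ([12])**.** *If $a\in A(z)$, then*

$$\|u^{k+1}-z\|^2\le\|u^k-z\|^2-(1-\eta)\|u^k-\bar u^k\|^2+2\alpha_k\langle a,z-\bar u^k\rangle.$$

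This is the computation (4.1)–(4.4) of [12] with $z$ in place of $u^*$. The term $2\alpha_k\langle T(\bar u^k),z-\bar u^k\rangle$ is retained and is bounded by monotonicity of $A$.

**Lemma 2.3** ([2])**.** *If $T$ is monotone and $L$-Lipschitz, a step (1.2) with $\alpha_kL\le1$ satisfies $r_A(u^{k+1})\le r_A(u^k)$.*

The case $\alpha_kL<1$ is proved in [2]. The endpoint follows because $u^{k+1}$ is continuous in $\alpha_k$ and $r_A$ is lower semicontinuous.

**Lemma 2.4** ([14])**.** *Suppose that finitely many triples $(z_i,g_i,f_i)$ satisfy*

$$f_j-f_i-\langle g_i,z_j-z_i\rangle\ge\frac1{2\ell}\|g_i-g_j\|^2,\qquad\forall i,j.$$

*Then there is a convex $f$ with $\ell$-Lipschitz gradient such that $f(z_i)=f_i$ and $\nabla f(z_i)=g_i$.*

Lemma 2.4 also holds in a Hilbert space: apply it in the span of the data and compose with the orthogonal projection.

For the upper bound we use

$$V_t(u)=\inf\{\|u-z\|^2+t\|a\|^2\mid a\in A(z)\},$$

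a $K$-functional of the kind used in nonlinear interpolation theory [1].

**Lemma 2.5.** *If $t'=t-\alpha_k^2/(1-\eta)>0$, then $V_{t'}(u^{k+1})\le(1-\alpha_k^2/t)V_t(u^k)$.*

*Proof.* Write $u=u^k$, $\alpha=\alpha_k$ and $\theta=\alpha^2/t$. Given $a\in A(z)$, choose $a'\in A(z')$ with $z'+\alpha a'=z+\theta(u-z)$. Lemma 2.2 at $(z',a')$ gives

$$\|u^{k+1}-z'\|^2\le\|u-z'-\alpha a'\|^2-\alpha^2\|a'\|^2+2\alpha\langle a',u-\bar u^k\rangle-(1-\eta)\|u-\bar u^k\|^2.$$

The last two terms add up to at most $\alpha^2\|a'\|^2/(1-\eta)$. Hence

$$\|u^{k+1}-z'\|^2+t'\|a'\|^2\le(1-\theta)\big[(1-\theta)\|u-z\|^2+t\|a'\|^2\big].\tag{2.1}$$

Monotonicity gives $\langle a'-a,\theta(u-z)-\alpha a'\rangle\ge0$, and therefore

$$\|a'\|^2-\|a\|^2\le\frac{2\theta}\alpha\langle a'-a,u-z\rangle-\|a'-a\|^2\le\frac\theta t\|u-z\|^2.$$

Insert this in (2.1) and take the infimum over $(z,a)$. □

## 3 Construction

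A *model operator* is a map

$$T(x,y)=(\nabla f(x)+B^*y,\,-Bx)$$

on a product $\mathcal X\times\mathcal Y$ of real Hilbert spaces, where $B$ is bounded and linear, $f$ is convex and continuously differentiable, and $\nabla f(0)=0$. Complex spaces are regarded as real ones. When PEGM is run on the whole space, (1.1) reads

$$\|T(u-\alpha T(u))-T(u)\|^2\le\eta\|T(u)\|^2.\tag{3.1}$$

**Lemma 3.1.** *Let $u^0,\dots,u^N$ be generated by PEGM on the whole space for a model operator satisfying (1.3), and let $\|u^0\|\le1$. Then some problem (CP) with $X=\mathbb R^d$ and linear $G$ is admissible in Definition 1.1 and has $N$-th residual $\|T(u^N)\|$.*

*Proof.* List all iterates, all trial points, the point $u^N-T(u^N)$, and the values of $T$ at these points. Restrict $f$ and compress $B$ to the finite-dimensional spans of their $x$- and $y$-components. This preserves (1.3) and the listed values.

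In orthonormal coordinates, consider

$$\min\{f(x)-\langle y^*,Bx\rangle\mid Bx\le0\}.$$

Its operator at $(x,y^*+y)$ equals $T(x,y)$. If the entries of $y^*$ are large, then $(0,y^*)$ is a saddle point and all listed points, translated by $(0,y^*)$, lie in $D$. No projection is then active, and the run is reproduced. □

Let $S(x,y)=(B^*y,-Bx)$ with $\|B\|\le1$. A *forced run* of length $n$ consists of points $w_k=(x_k,y_k)$, $0\le k\le n$, and $\bar w_k=(\bar x_k,\bar y_k)$, $0\le k<n$, together with *forces* $p_k,\bar p_k\in\mathcal X$, such that

$$F_k=Sw_k+(p_k,0),\quad\bar F_k=S\bar w_k+(\bar p_k,0),\quad\bar w_k=w_k-F_k,\quad w_{k+1}=w_k-\bar F_k.$$

The forces need not be gradients of a convex function. The next lemma makes them so by adding variables that keep all points of the run apart.

**Lemma 3.2.** *For each $\delta\in(0,1/10]$ there are $\varepsilon\in(0,1)$ and $C_1\ge1$ with the following property. Let $\ell\ge8\delta$, $N\ge n$, $0\le\tau\le\sigma_0$, and $0<\sigma_k\le\sigma_{k+1}\le(1+\varepsilon)\sigma_k$ for $0\le k\le n$. Suppose that a forced run satisfies*

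$$\|p\|^2\le\varepsilon\ell\sigma_k^2,\qquad\langle p,x'-x\rangle\le\varepsilon\sigma_k^2\tag{3.2}$$

*whenever $(x,p)$ is $(x_k,p_k)$ or $(\bar x_k,\bar p_k)$, and $x'$ is $0$, some $x_j$ or some $\bar x_j$.*

(i) *On a larger space there are a $(1+\delta+\ell)$-Lipschitz model operator $T$ and $n$ consecutive extragradient steps of size $1$, with points $(w_k,v_k)$ and $(\bar w_k,\bar v_k)$, such that*

$$T(w_k,v_k)=(F_k,H_k),\qquad T(\bar w_k,\bar v_k)=(\bar F_k,\bar H_k).$$

*The norms of $v_k,H_k,\bar H_k$ are at most $C_1(\sigma_k+\tau N^3)$.*

(ii) *Suppose also that $w_0=0$, $p_0=0$ and $\tau=\sigma_0=\sigma_1$, and let $\alpha\in(0,1]$. Then $T$ can be chosen so that $(w_0,v_0)$ is the result of $N-n$ extragradient steps of size $\alpha$. In these steps all points and all values of $T$ have zero $w$-component and norm at most $C_1\tau N^3$.*

*Proof.* Constants in this proof depend only on $\delta$.

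*Step 1: an undamped oscillation.* Near $\phi=-\pi/2$ the equation $1-\lambda+\lambda^2=e^{i\phi}$ has a smooth solution $\lambda(\phi)$ with

$$\lambda(-\pi/2)=i,\qquad\lambda'(-\pi/2)=-(1+2i)/5.$$

The derivative of $|1-\lambda|^2$ there is $-2/5$. We can thus choose a compact interval $J$ slightly to the left of $-\pi/2$ on which $|\lambda-i|\le\delta$, $\operatorname{Re}\lambda>0$, and $|1-\lambda|$ is not constant.

Put $\mu=e^{i\phi}$. On $L^2(J;\mathbb C)^2$, with normalized measure, let

$$K=\begin{pmatrix}2\operatorname{Re}\lambda&|\lambda|\\-|\lambda|&0\end{pmatrix},\qquad R=I-K+K^2.$$

The first component is primal and the second is dual. The vector $\mathbf g=(1,-|\lambda|/\lambda)$ satisfies $K\mathbf g=\lambda\mathbf g$ and $R\mathbf g=\mu\mathbf g$. The real matrix $R$ has the nonreal eigenvalues $\mu,\mu^{-1}$, so $(R-\mu^{-1}I)(1,0)$ is a nonzero multiple of $\mathbf g$. Hence there is a multiple $\mathbf h$ of $(1,0)$, continuous on $J$, with $R\mathbf h=\mu^{-1}\mathbf h+\mathbf g$.

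With $d_k=\sigma_{k+1}-\sigma_k$, define

$$o_k=(\sigma_k-\tau)\mu^k\mathbf g+d_k\mu^{k+1}\mathbf h,\qquad\bar o_k=o_k-Ko_k.$$

Direct substitution gives

$$o_{k+1}=o_k-K\bar o_k-(d_k\mu^k-d_{k+1}\mu^{k+2})\mathbf h.$$

These are extragradient steps for $K$, with no force at $o_k$ and a primal force of norm $O(\varepsilon\sigma_k)$ at $\bar o_k$. The primal parts of $o_k$ and $\bar o_k$ are

$$(\sigma_k-\tau)\mu^k+O(\varepsilon\sigma_k),\qquad(\sigma_k-\tau)(1-\lambda)\mu^k+O(\varepsilon\sigma_k).$$

The functions $\mu^k$ and $(1-\lambda)\mu^k$ have norm at least $1$, and no two of them are proportional. Their inner products depend only on the two types and the difference of the indices. By the Riemann–Lebesgue lemma they tend to zero as this difference grows. The angles between these functions are therefore bounded away from zero. Consequently a primal part of index $k$ is at distance at least

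$$c_1(\sigma_k-\tau)-O(\varepsilon\sigma_k)\tag{3.3}$$

from $0$ and from the primal part of every other point of index at most $k$, where $c_1>0$.

*Step 2: a slow coordinate.* Put $h=\delta/N$, and add a real primal variable $\zeta$ with objective $h\zeta^2/2$. Start it at $\zeta_0=2\tau h^{-5/2}$. Unit steps give

$$\zeta_k=(1-h+h^2)^k\zeta_0,\qquad\bar\zeta_k=(1-h)\zeta_k.$$

All these numbers are at least $0.9\zeta_0$. In the order $\zeta_0,\zeta_1,\bar\zeta_0,\zeta_2,\bar\zeta_1,\dots$ they decrease by at least $h^2\zeta_0/2$ each time.

Let $v_k=(o_k,\zeta_k)$ and $\bar v_k=(\bar o_k,\bar\zeta_k)$. On the added primal variables $z$, let $Q=\operatorname{diag}(2\operatorname{Re}\lambda,h)$, so that $\|Q\|\le2\delta$. Take two members of the list consisting of the origin and the points of the run. Let $k$ be the larger index involved and $\Delta$ the difference of their $z$-parts. The coordinate $\zeta$ contributes at least $\tau^2$ to $\langle Q\Delta,\Delta\rangle$. Together with (3.3), this gives, for small $\varepsilon$,

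$$\langle Q\Delta,\Delta\rangle\ge c_2\sigma_k^2,\tag{3.4}$$

where $c_2>0$ does not depend on $\varepsilon$.

*Step 3: interpolation.* At each listed primal point $(x,z)$ prescribe the value $\frac12\langle Qz,z\rangle$ and the gradient $(0,Qz)+\pi$. Here $\pi$ consists of the given force and the force from Step 1, and $\pi=0$ at the origin.

Since $\|Q\Delta\|^2/\ell\le\frac14\langle Q\Delta,\Delta\rangle$, the condition of Lemma 2.4 for an ordered pair of points follows from

$$\tfrac14\langle Q\Delta,\Delta\rangle\ge\langle\pi,(x'-x,z'-z)\rangle+\ell^{-1}\|\pi-\pi'\|^2.\tag{3.5}$$

The forces have no $\zeta$-component. By (3.2) and Step 1, the right side is therefore at most $C\varepsilon\sigma_k^2$. Thus (3.4) implies (3.5) when $\varepsilon$ is small. Take $f$ from Lemma 2.4, and couple the primal and dual variables by $B$ and $|\lambda|$. This proves (i).

In case (ii) we have $o_0=0$. Extend the sequence $\zeta_k$ backwards by $N-n$ steps of size $\alpha$, keeping all other variables zero. The new values of $\zeta$, including the intermediate ones, lie in $[(1-2h^2)\zeta_0,2\zeta_0]$. Add these points to the list with $\pi=0$. If a new point is paired with a new point, the origin or $(w_0,v_0)$, the right side of (3.5) vanishes. For every other pair, (3.4) and the bound $C\varepsilon\sigma_k^2$ hold as before. □

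The following function will force a prescribed number of short steps and then allow long ones.

**Lemma 3.3.** *Given $\beta\in(0,1)$ and $W>0$, there is a convex function $\chi$ on $\mathbb R^2$, with bounded Lipschitz gradient and $\nabla\chi(0)=0$, having the following property. For every $n_0$ there are extragradient iterates $z^0,\dots,z^{n_0}$ for $\nabla\chi$, with step $1$ and $\|z^0\|\le2$, such that:*

(i) *$\|\nabla\chi\|\le\sqrt5$ at all $z^k$ and $\bar z^k$;*

(ii) *if $k<n_0$ and $t\ge1/\beta$, then $\|\nabla\chi(z^k-t\nabla\chi(z^k))-\nabla\chi(z^k)\|\ge W$;*

(iii) *if $t\ge2$, then $\nabla\chi(z^{n_0}-t\nabla\chi(z^{n_0}))=0$.*

*Proof.* Let $[t]=\min\{\max\{t,0\},1\}$ and $\Lambda=(1+\beta)/(1-\beta)$. Define

$$\nabla\chi(z)=[z_1]\,(1,0)+[1-\Lambda(2-z_1-z_2)]\,(1,1)-W[-\Lambda(1+z_2)]\,(0,1).$$

Each term is the gradient of a convex function of one linear form. Put $t_k=1-\Lambda^{k-n_0}$ and $z^k=(2-\Lambda^{k-n_0-1},0)$. Then $\nabla\chi(z^k)=(1+t_k,t_k)$. For $k<n_0$,

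$$\bar z^k=(\Lambda^{k-n_0}-\Lambda^{k-n_0-1},\,-t_k),\qquad\nabla\chi(\bar z^k)=(\bar z^k_1,0)=z^k-z^{k+1}.$$

This proves (i).

In (ii), the coordinates of the trial point have sum less than $1$, and the second is at most $-(1-1/\Lambda)/\beta=-1-1/\Lambda$. The second component of the gradient there is thus $-W$. In (iii), $\nabla\chi(z^{n_0})=(1,0)$, so the trial point is $(z_1,0)$ with $z_1<0$. □

**Remarks on the Construction**

(i) The first example below combines a slow rotation, as in [5], with one new direction per iteration, a device familiar from lower bounds for subgradient methods such as [7].

(ii) Each iteration uses the tolerance in (3.1) to start a small new rotation. Its frequency is chosen so that it lasts until iteration $N$. The rotations add up in the residual, and the larger residual permits a larger next rotation.

## 4 Convergence Rates of the Algorithm

Unless stated otherwise, $C$ denotes a positive constant depending only on $s,\beta,\eta,\nu,L$.

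**Theorem 4.1.** *Suppose that $sL>1$. There is $c\in(0,1)$, depending only on $sL$, such that for all $\beta,\eta\in(0,1)$, all $\nu\in(0,1]$ and all sufficiently large $N$,*

$$E_N\ge C^{-1}N^{-\nu^2(1-c\eta)/2}.$$

*This holds already for problems (CP) with $X=\mathbb R^d$ and linear constraints.*

*Proof.* Let $\delta=\min\{1,L-1\}/10$ and $\ell=8\delta$, and take $\varepsilon,C_1$ from Lemma 3.2. Put

$$b=\sqrt{\varepsilon\delta},\quad C_2=16C_1^2+21,\quad c=\frac{b^2}{4eC_2},\quad\gamma=c\eta,\quad W=9\sqrt{C_2}.$$

The run will consist of $N-n$ steps of size $\alpha$, followed by $n$ steps of size $1$. If $\nu=1$, take $n=N$ and $\alpha=1$. If $\nu<1$, take $n=\lceil C_3N^\nu\rceil$, with $C_3$ fixed below, and let $\alpha$ be the largest power of $\beta$ with $N\alpha^2\le n$. In the latter case $n<N$ and $\alpha\le1/2$ for large $N$.

Let $m_*=1+\lceil\max\{2/\eta,1/\varepsilon\}\rceil$, $M=n+m_*$ and $m_k=M-k$. For $0\le k\le n+1$ define

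$$\rho^2=\frac\eta{256C_2M},\qquad\rho_k=\rho\Big(\frac M{m_k}\Big)^{\gamma/2},\qquad\sigma_k=\min\big\{\rho N^{-4}(1+\varepsilon)^{(k-1)_+},\ \rho_k\big\}.$$

Then $\sigma_k\le\sigma_{k+1}\le(1+\varepsilon)\sigma_k$. Put $\tau=\sigma_0=\sigma_1$, so that $\tau N^3\le\rho$. For large $N$ we have $\sigma_k=\rho_k$ whenever $k\ge k_0:=\lfloor n/2\rfloor$.

*The operator.* We take the direct sum of three blocks.

(a) For $0\le j<n$, take a primal–dual plane, identified with $\mathbb C$, on which $S$ is multiplication by $-i\omega_j$, where $\omega_j^2=1/m_j$. Let $e_j$ be its primal unit vector. Consider the forced run with

$$w_0=0,\qquad p_k=0,\qquad\bar p_k=-b\sigma_ke_k.$$

Its $j$-th component is zero up to and including $\bar w_j$, and equals $b\sigma_j$ at $w_{j+1}$. Afterwards each step multiplies the squared modulus by $1-\omega_j^2+\omega_j^4\in[1-\omega_j^2,1]$. The modulus is at most $\sqrt2\,b\sigma_j$ at all points, including the intermediate ones. Hence (3.2) holds. The first block is the operator given by Lemma 3.2 (i) and (ii).

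(b) The second block is one more such plane, unforced, with $\omega^2=1/M$ and initial modulus $1/2$. The squares of all step sizes add up to at most $2M$, and $1-t\ge4^{-t}$ on $[0,1/2]$. The squared modulus of its iterates therefore stays in $[1/64,1/4]$.

(c) The third block is present only if $\nu<1$. It has two primal variables and objective $\alpha\rho^2\chi(z/(\alpha\rho))$, and it starts at $\alpha\rho z^0$, where $n_0=N-n$ in Lemma 3.3. A step of size $t\alpha$ in this block corresponds to a step of size $t$ for $\chi$. By Lemma 3.3 (iii), its iterate stays fixed during the unit steps. Since $\rho\le n^{-1/2}$ and $\alpha\ge\beta\sqrt{n/N}$, its gradient is $\nu$-Hölder with constant at most

$$C\rho^{1-\nu}\alpha^{-\nu}\le C(N^\nu/n)^{1/2}.$$

We fix $C_3$ so that this is at most $\delta/2$.

Finally, add the term $\frac\delta{2(1+\nu)}\langle x,e_{n-1}\rangle_+^{1+\nu}$ to the objective. Its gradient vanishes at every point of the intended run before $u^N$. The resulting model operator satisfies

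$$\|T(u)-T(v)\|\le(1+9\delta)\|u-v\|+\delta\|u-v\|^\nu,$$

and hence (1.3). Also $\|u^0\|\le1/2+O(\rho)\le1$ for large $N$.

*The intended steps pass the test.* Let $P$ be the contribution of the planes in (a) and (b) to $\|T(u)\|^2$. At the unit step of index $k$, the inequality $(1-1/m)^{m-1}\ge1/e$ gives

$$P\ge\frac1{64M}+\frac{b^2}e\sum_{j<k}\frac{\sigma_j^2}{m_j}.$$

We have $\rho_{j+1}^2-\rho_j^2\le2\gamma\rho_j^2/m_j$ and $\rho_{k_0}^2\le2\rho^2$. Summing over $k_0\le j<k$ yields

$$P\ge\frac{4C_2}\eta\rho^2+\frac{2C_2}\eta(\rho_k^2-2\rho^2)=\frac{2C_2}\eta\rho_k^2.\tag{4.1}$$

For $k\le k_0$, block (b) alone gives (4.1). It also gives (4.1) during the short steps, where we read $\rho_k$ as $\rho$.

Now estimate $\|T(\bar u)-T(u)\|^2$. All the planes have $\omega^2\le\eta/2$, so they contribute at most $\eta P/2+\rho_k^2$, the second term coming from the force. The variables added by Lemma 3.2 contribute at most $16C_1^2\rho_k^2$, and block (c) at most $20\rho^2$. By (4.1),

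$$\|T(\bar u)-T(u)\|^2\le\tfrac\eta2P+C_2\rho_k^2\le\eta P\le\eta\|T(u)\|^2.$$

*Longer trial steps fail.* During the first $N-n$ iterations,

$$\eta\|T(u)\|^2\le\frac\eta{4M}+C_2\rho^2=65C_2\rho^2.$$

For a trial step of size at least $\alpha/\beta$, Lemma 3.3 (ii) shows that the left side of (3.1) is at least $W^2\rho^2=81C_2\rho^2$. All such steps are rejected. Thus PEGM generates exactly the intended run.

*The last residual.* At $u^N$, the plane of index $n-1$ has dual coordinate $0$ and primal coordinate

$$b\rho_{n-1}\ge C^{-1}n^{-(1-\gamma)/2}.$$

Since $p_n=0$, the component of $T(u^N)$ along $e_{n-1}$ is $\frac\delta2(b\rho_{n-1})^\nu$. As $n\le CN^\nu$, Lemma 3.1 completes the proof. □

The next theorem shows that both the factor $\nu^2$ and the linear order of the loss in $\eta$ are correct.

**Theorem 4.2.** *For all $s,L>0$, $\beta,\eta\in(0,1)$, $\nu\in(0,1]$ and $N\ge1$,*

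$$E_N\le CN^{-\nu^2(1-\eta)/2}.$$

*Proof.* We may assume $u^N\notin D^*$. Put $l_k=\|u^k-\bar u^k\|$. Lemma 2.2 at a nearest solution gives $\operatorname{dist}(u^k,D^*)\le1$ and $\sum l_k^2\le1/(1-\eta)$. We first show that

$$r(u^k)\le l_k/\alpha_k\le Cl_k^\nu.\tag{4.2}$$

The first inequality is Lemma 2.1. The second is clear if $\alpha_k=1$. Otherwise $\alpha_k/\beta$ was rejected, and the corresponding displacement has length in $[l_k,l_k/\beta]$. The failure of (1.1), together with (1.3), gives $\sqrt\eta\,\beta l_k/\alpha_k\le Cl_k^\nu$.

Choose $j<N$ with $l_j\le CN^{-1/2}$. By (1.2),

$$a_0=(u^j-u^{j+1})/\alpha_j+T(u^{j+1})-T(\bar u^j)\in A(u^{j+1}).$$

By (1.1), $\|u^{j+1}-\bar u^j\|\le l_j$. Hence

$$\|a_0\|\le Cl_j^\nu\le CN^{-\nu/2}.\tag{4.3}$$

Let $t_*=1/(1-\eta)$ and $t_k=t_*\big(1+\sum_{i=k}^{N-1}\alpha_i^2\big)$. Since $t_k\le t_{k+1}+t_*$,

$$\frac{\alpha_k^2}{t_k}=(1-\eta)\frac{t_k-t_{k+1}}{t_k}\ge(1-\eta)\log\frac{t_k+t_*}{t_{k+1}+t_*}.$$

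Moreover, $V_t(u^{j+1})\le\min\{1,t\|a_0\|^2\}\le(t\|a_0\|^2)^{1-\eta}$. Repeated use of Lemma 2.5 therefore gives

$$V_{t_*}(u^N)\le\Big(\frac{2t_*}{t_{j+1}}\Big)^{1-\eta}V_{t_{j+1}}(u^{j+1})\le\big(2t_*\|a_0\|^2\big)^{1-\eta}.\tag{4.4}$$

For every $a\in A(z)$, Lemma 2.2 yields

$$(1-\eta)l_N^2\le\|u^N-z\|^2+2\|a\|\big(\|u^N-z\|+l_N\big).$$

Thus $l_N^2\le CV_{t_*}(u^N)$. Combining this with (4.2)–(4.4) proves the theorem. □

**Corollary 4.1.** *Let $\nu=1$ and $\beta,\eta\in(0,1)$. Then $E_N=O(N^{-1/2})$ if and only if $sL\le1$.*

*Proof.* **(Necessity).** Apply Theorem 4.1.

**(Sufficiency).** By Lemma 2.3 and (4.3), $r(u^N)\le r_A(u^N)\le r_A(u^{j+1})\le CN^{-1/2}$. □

The constant $c$ in Theorem 4.1 is small. A different forced run shows that almost the whole exponent can be lost.

**Theorem 4.3.** *There is an absolute constant $C_*$ with the following property. If $\nu=1$, $1-\eta\le1/C_*$ and $sL\ge C_*/(1-\eta)$, then*

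$$E_N\ge C^{-1}N^{-C_*\sqrt{1-\eta}},\qquad\forall N\ge1.$$

*This holds already for problems (CP) with $X=\mathbb R^d$ and linear constraints.*

*Proof.* We drive a wave packet from low to high frequencies while its norm decreases only slowly.

*The profile.* Fix a real $\varphi_1\in C_c^\infty(1,2)$ of unit $L^2$-norm. For $0<\theta\le1/2$ put

$$\varphi(\xi)=\theta^{-1/2}\varphi_1(\xi/\theta),\qquad q=\int\xi^2\varphi^2\in[\theta^2,4\theta^2],\qquad a=\frac q2+\frac14,$$

and let $\psi=\xi\varphi-2a\varphi/\xi-\varphi'$. Then $\int\xi\varphi\psi=q-2a+\frac12=0$, and $\theta\|\psi\|$ is bounded by an absolute constant. For $\kappa>0$ define

$$\Phi=\varphi e^{i\kappa\xi},\qquad\dot\Phi=a\Phi+\tfrac12\xi\Phi',\qquad\Psi=i\xi\Phi-2i\dot\Phi/\xi=(\kappa\varphi+i\psi)e^{i\kappa\xi}.$$

Then $\langle\Psi,\Phi\rangle=\kappa$, $\langle\Psi,i\xi\Phi\rangle=0$, and

$$\Gamma(t):=\langle\Psi,(1-e^{it\xi})\Phi\rangle=\kappa\int\varphi^2(1-\cos t\xi)-\int\varphi\psi\sin t\xi.$$

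The first integral is at least an absolute positive constant times $\min\{\theta^2t^2,1\}$. Since $\int\xi\varphi\psi=0$, the second has modulus at most $\|\psi\|\min\{|2\theta t|^3,1\}$. Taking $\kappa\theta$ to be a large absolute constant, we obtain

$$\Gamma(t)\ge\min\{\theta^2t^2,1\},\qquad\|\Psi\|^2\le C_4/\theta^2,\tag{4.5}$$

with $C_4$ absolute.

Fix $\theta$ by $\theta^4=2C_4(1-\eta)$. If $C_*$ is large, then $\theta\le1/2$ and $\eta\ge1/2$. From now on, implied constants may depend on $\theta$.

*The forced run.* Let $\mathcal X=\mathcal Y=L^2((0,1);\mathbb C)$, and let $B$ be multiplication by the variable $\omega$. We index the run backwards, by $m=M,M-1,\dots,m_*$, where $M=N+m_*$ and $m_*$ is a large constant. Put

$$(U_mg)(\omega)=m^{a-1/2}e^{-im\omega}g(\sqrt m\,\omega),$$

so that $\langle U_mg,U_mg'\rangle=m^{q-1}\langle g,g'\rangle$. Define $x_m=\sqrt m\,U_m\Phi$ and

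$$\bar y_m=\frac{x_m-x_{m-1}}\omega,\quad y_m=\bar y_m-\omega x_m,\quad\bar x_m=\frac{y_{m-1}-y_m}\omega,\quad p_m=x_m-\bar x_m-\omega y_m.$$

These identities define a forced run with $\bar p_m=0$. All its functions of index $m$ are supported where $\sqrt m\,\omega\in[\theta,2\theta]$.

Write $h=m^{-1/2}$ and $\Phi_\lambda(\xi)=\lambda^a\Phi(\sqrt\lambda\,\xi)$. Then

$$x_{m'}=h^{-1}U_m\big[e^{it\xi}\Phi_{1-th}\big],\qquad t=(m-m')h.\tag{4.6}$$

The definitions also give

$$\omega y_m=x_m-x_{m-1}-\omega^2x_m,\qquad x_m-\bar x_m=x_{m-1}+\omega^{-2}(x_m-2x_{m-1}+x_{m-2}).$$

Insert (4.6), and use $\omega=h\xi$ together with

$$\Phi_{1-jh^2}=\Phi-jh^2\dot\Phi+O(h^4)\quad(j=1,2),\qquad(1-e^{ih\xi})^2=-h^2\xi^2e^{ih\xi}+O(h^4).$$

This yields

$$\begin{aligned}
\omega x_m&=U_m[\xi\Phi],&\omega y_m&=U_m[-i\xi\Phi+O(h)],\\
x_m-\bar x_m&=U_m[\Psi-i\xi\Phi+O(h)],&p_m&=U_m[\Psi+O(h)].
\end{aligned}\tag{4.7}$$

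Now $F_m=(x_m-\bar x_m,-\omega x_m)$ and $\bar F_m-F_m=-(p_m,0)-SF_m$, where $\|SF_m\|\le h\|F_m\|$. Hence, for large $m_*$,

$$\eta\|F_m\|^2-\|\bar F_m-F_m\|^2=m^{q-1}\big(2\eta q-(1-\eta)\|\Psi\|^2+O(h)\big)\ge\tfrac14\theta^2m^{q-1}.\tag{4.8}$$

*The condition on the forces.* We claim that

$$\langle p_m,x'-x_m\rangle\le Chm^{q-1},\qquad x'\in\{0,x_{m'},\bar x_{m'}\},\tag{4.9}$$

with $C$ independent of $m_*$. If $x'=0$ or $m'/m\notin[1/4,4]$, then $\langle p_m,x'\rangle=0$, while $\langle p_m,x_m\rangle=h^{-1}m^{q-1}(\kappa+O(h))>0$.

Otherwise, take $t$ as in (4.6) and put $\hat t=\min\{|t|,1\}$. The $C^1$-norm of $\Phi-\Phi_{1-th}$ is $O(|t|h)$. A direct estimate for $|t|\le1$, and one integration by parts for $|t|>1$, give

$$\langle\Psi,e^{it\xi}(\Phi-\Phi_{1-th})\rangle=O(h\hat t).$$

Also $\|\Phi-e^{it\xi}\Phi_{1-th}\|=O(\hat t)$. Thus

$$\langle p_m,x_m-x_{m'}\rangle=m^{q-1}\big(\Gamma(t)/h+O(\hat t)\big).$$

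Furthermore, $U_{m'}g=U_m[g+O(\hat t)]$ for $g=\Psi-i\xi\Phi$. By (4.7), for large $m_*$,

$$\langle p_m,x_{m'}-\bar x_{m'}\rangle=m^{q-1}\big(\|\Psi\|^2+O(\hat t+h)\big)\ge-Cm^{q-1}\hat t.$$

For both choices of $x'$, (4.5) now gives

$$\langle p_m,x_m-x'\rangle\ge m^{q-1}\big(\theta^2\hat t^2/h-C\hat t\big).$$

Minimizing over $\hat t$ proves (4.9).

*Realization.* Apply Lemma 3.2 (i) with $\delta=1/10$, $\tau=0$, $n=N$, and

$$\sigma_k=\frac\theta{4C_1}(M-k)^{(q-1)/2},\qquad\ell=\frac{16C_1^2}{\varepsilon(1-\eta)}.$$

For large $m_*$, the growth condition on $\sigma_k$ holds, and (3.2) follows from (4.5), (4.7) and (4.9). The resulting operator is $L$-Lipschitz if $C_*$ is large. The added variables contribute at most $4C_1^2\sigma_k^2=\frac14\theta^2m^{q-1}$ to the left side of (3.1). By (4.8), every unit step is accepted.

By (4.7), $\|u^0\|\le CN^{q/2}$, whereas $\|T(u^N)\|\ge\|F_{m_*}\|\ge C^{-1}$. Replace $T(u)$ by $T(\|u^0\|u)/\|u^0\|$. This preserves the model form, the Lipschitz constant and the test, and it divides the run by $\|u^0\|$. Lemma 3.1 gives $E_N\ge C^{-1}N^{-q/2}$, and $q/2\le2\sqrt{2C_4(1-\eta)}$. □

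**Remark 4.1.** *In the examples with $\nu=1$ no trial step is ever rejected. Their bounds therefore hold for every step rule that starts from $s$ and keeps this step as long as (1.1) is satisfied.*

**Remark 4.2.** *The examples and their dimensions depend on $N$, so they give no lower bound for one fixed problem. The exact exponent for a given $\eta$ is not determined here. In the range of Theorem 4.3 it lies between $(1-\eta)/2$ and $C_*\sqrt{1-\eta}$.*

By (4.2), the smallest of the first $N$ residuals is $O(N^{-\nu/2})$. The losses found above therefore come from residuals that rise again after having been small. When PEGM is stopped by an iteration limit rather than by its residual test, the iterate with the smallest residual should be returned.
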